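# Exponential-Time Hardness of Dominating-Point Importance Sampling for Neural Network and Random Forest Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Huang, Lam and Zhao estimate Gaussian rare-event probabilities for piecewise linear predictors using a mixture centered at dominating points, which they list by sequential mixed integer programming. We ask whether their estimator can be run without producing this list. We show that recognizing one of its dominating points is EXPTIME-complete. For predictors of size $N$, both this task and the approximation of one likelihood ratio within a factor $2^N$ require deterministic time $2^{\Omega(N)}$. The bound is unconditional and matches enumeration up to the constant in the exponent. Drawing a single approximate sample is also EXPTIME-hard. These results hold for monotone ensembles of decision stumps, on instances whose rare-event probability has a fully polynomial approximation scheme. They also hold for ReLU networks with three inputs, whereas with two inputs the recognition problem is in PSPACE. For forests with small integer split points, recognition is PSPACE-complete, and minimizing the number of dominating points is NEXPTIME-hard.

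## 1 Introduction

Learned predictors take part in decisions whose failures are costly. One way to assess them is to estimate the probability that a random input drives the output past a critical level. This probability is usually too small for crude Monte Carlo. Bai, Huang, Lam and Zhao [4] gave an asymptotically optimal importance sampling (IS) scheme for Gaussian inputs and piecewise linear predictors. A mixed integer program (MIP) finds the most likely point of the rare-event set, the half-space behind that point is removed, and the search repeats. The IS distribution is the uniform mixture of Gaussians centered at the resulting *dominating points*.

Asymptotic optimality controls the number of replications but not their cost. There may be exponentially many dominating points, but this alone is no obstacle. For instance, $\{x:\|x\|_1\ge\gamma\}$ has the $2^d$ dominating points $(\gamma/d)(\pm1,\dots,\pm1)$. Their mixture is a product distribution, so a sample and its likelihood ratio cost $O(d)$ operations. One might hope that these two operations can always be performed implicitly, perhaps with polynomially many MIPs.

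We show that, in the worst case, no deterministic evaluation of the likelihood ratio improves on enumeration by more than a polynomial. A single sample can reveal the outcome of an exponentially long computation. This happens for monotone sums of decision stumps with independent inputs, where the target probability can be approximated in polynomial time. Evaluating the estimator is therefore provably harder than the problem it is meant to solve.

The cause is that domination is not transitive. A selected point can remove a second point and thereby save a third, which the second would have removed. Each candidate thus acts as a NOR gate. The main task is to fit exponentially many layers of such gates into a small predictor without creating unwanted connections. For stumps we do this with only three split points per feature.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results. Section 5 constructs the hard predictors, and Section 6 gives the proofs.

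## 2 Related Work

Mixtures over dominating points go back to [19]; see also [7]. The sequential search of [4] is also used in certifiable simulation of black-box systems [1, 2]. Its cost motivates [5], which shows that the most significant points suffice under a weaker efficiency criterion. Reference [20] reduces the number of mixture components for certain exit problems, and [3] shows that the relative error of exponential tilting can deteriorate with dimension. These works concern the statistical quality of a mixture. We study the complexity of accessing it.

The closest lower bounds concern the first iteration of the search, which is a robustness verification problem. It is NP-hard for ReLU networks [13], for tree ensembles [11], and, in Euclidean norm, for stump ensembles [22]. To our knowledge, nothing stronger was known for dominating points. NP-hardness gives no unconditional time bound and leaves open an implementation with a few MIP calls. In the other direction, [15] gives an approximation scheme for tails of independent sums, which we use to obtain our separation.

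Hardness of predicting the output of a particular algorithm has been studied for the simplex and Lemke–Howson methods [8, 9]. Our use of greedy selection as a NOR gate follows the P-completeness of greedy independent sets [6]. We also use succinct encodings [17], planar circuit simulation [10], the subset-sum encoding of linear equations [12], and the folding construction for squares in ReLU networks [23]. The new part is the realization of these computations by Gaussian domination, particularly on the product grid of a stump ensemble. Standard facts from complexity theory can be found in [16].

## 3 Problem Setting

### 3.1 Rare-Event Probability Estimation

Let $X\sim\mathcal N(0,\sigma^2I_d)$ have density $f$. For a predictor $g$ and threshold $\gamma$, put $S=\{x:g(x)\ge\gamma\}$ and $p=\mathbb P(X\in S)$. We assume $S\ne\emptyset$ and $0\notin S$. As in the experiments of [4], rarity is controlled by $\sigma$.

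The *size* $N$ of a predictor is its number of split nodes or ReLU units. Coefficients are rational and written in binary, and $1/\sigma$ is an integer written in unary. We write "poly" for a polynomial in the input length. Our trees use tests $x_i\ge\theta$; reflection gives the opposite convention.

Fixing the outcomes of all splits or activations writes $S$ as a union of at most $2^N$ convex *pieces*. Let $U$ be the set of minimum-norm points of those pieces that have one. Given a piece, this point is rational and computable in polynomial time. The computation is coordinatewise for forests and is a convex quadratic program for networks [14].

### 3.2 Importance Sampling with Dominating Points

Define
$$\kappa(a,x)=\langle a,x-a\rangle,\qquad H(a)=\{x:\kappa(a,x)\ge0\}.$$
We draw an arc $a\to x$ if $x\ne a$ and $x\in H(a)$. Note that
$$x\in H(a)\iff \|x\|^2-\|a\|^2\ge\|x-a\|^2. \tag{1}$$

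**Definition 1.** A finite set $A\subset S$ is a *dominating set* if $S\subset\bigcup_{a\in A}H(a)$ and no proper subset has this property. It is *independent* if there is no arc between its points. An instance is *regular* if it has an independent dominating set.

The first notion is that of [4], where such a set is computed as follows.

**Algorithm 1** ([4]). Start with $A=\emptyset$. While $S\setminus\bigcup_{a\in A}H(a)$ is nonempty, add to $A$ a point of minimum norm in this set.

Lemma 3 below shows that the regular instances are exactly those on which these minima are attained. On them, every run returns the unique independent dominating set. From now on $A$ denotes this set, which does not depend on $\sigma$. The IS density and likelihood ratio are
$$\tilde f(x)=\frac1{|A|}\sum_{a\in A}f(x-a),\qquad L(x)=\frac{f(x)}{\tilde f(x)},$$
and the estimator is $I(\tilde X\in S)L(\tilde X)$ with $\tilde X\sim\tilde f$.

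By (1), arcs strictly increase the norm. A finite acyclic digraph $V$ has a unique *kernel* [21], written $\ker V$: a vertex belongs to it if and only if none of its in-neighbors does.

**Example 1.** Let $u=(2,0)$, $v=(3,2)$, $w=(1,6)$ and $S=\{u,v,w\}+\mathbb R_+^2$. The only arcs among these three points are $u\to v\to w$, and Algorithm 1 returns $\{u,w\}$. If the orthant at $u$ is omitted, it returns $\{v\}$. Thus $u$ determines whether $w$ is selected, although there is no arc between them.

## 4 Hardness of Importance Sampling via Sequential Mixed Integer Programming

We consider three classes of predictors.

- **(C1)** Stump ensembles $g(x)=g_0+\sum_j g_jI(x_{i_j}\ge\theta_j)$, with positive integer weights $g_j$ for $j\ge1$ and at most three stumps per feature.
- **(C2)** ReLU networks with one hidden layer that compute a sum of nondecreasing univariate functions.
- **(C3)** ReLU networks with three inputs and width bounded by an absolute constant.

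**Theorem 1.** *Fix one of these classes and a language $\mathcal L$ decidable in deterministic time $2^{O(n)}$. From any word $\omega$ of sufficiently large length $n$, one can construct in polynomial time a regular instance in that class, of size $O(n)$, and a point $b\in S$ with the following properties.*

1. *$S$ is the closure of its interior, and every point of $A$ has norm in $[1-1/n,1+1/n]$.*
2. *If $\omega\in\mathcal L$, then $b\in A$, and all but a fraction $2^{-n}$ of $A$ lies within distance $2^{-n}$ of $b$.*
3. *If $\omega\notin\mathcal L$, then every point of $A$ is at distance at least $1/(2n)$ from $b$.*

By *recognition* we mean deciding, for a regular instance and a rational point $b$, whether $b\in A$.

**Corollary 1.** *For each of (C1)–(C3) there is a constant $c>0$ such that the following hold on regular instances.*

*(a) Recognition is EXPTIME-complete. It is solvable in deterministic time $4^N\mathrm{poly}$, but not in deterministic time $2^{cN}\mathrm{poly}$.*

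*(b) No deterministic algorithm running in time $2^{cN}\mathrm{poly}$ approximates $L(x)$, for given $x\in S$, within a factor $2^N$.*

*(c) If a randomized polynomial-time algorithm can draw one sample within total variation distance $1/3$ of $\tilde f$, then $\mathrm{BPP}=\mathrm{EXPTIME}$. If it can do so with an exact MIP oracle, or any PSPACE oracle, then $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*

In (c), samples are rounded to a requested number of binary digits. Parts (a) and (b) use no complexity assumption. They are not output-size bounds, since the output is one bit or one number. The probability itself is much easier to compute.

**Corollary 2.** *The lower bounds for (C1) hold on a family of instances for which $p$ can be approximated within a factor $1\pm\epsilon$ in deterministic time polynomial in the input length and $1/\epsilon$.*

By property 1, the large deviations rates $\|a\|^2/2$ of all dominating points agree within a factor $1+o(1)$. Stopping the search when the rate has grown by a fixed factor therefore changes nothing on these instances.

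The next result shows that three inputs are necessary in (C3), unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

**Theorem 2.** *For ReLU networks with two inputs, recognition is in PSPACE.*

Theorem 1 uses coefficients with $O(n)$ bits. Our last result shows what remains when split points have only logarithmically many bits. It also addresses replacing $A$ by a smallest dominating set.

**Theorem 3.** *Consider random forests with leaf values in $\{0,1\}$ and integer split points written in unary.*

*(a) Recognition is PSPACE-complete.*

*(b) Deciding whether $S$ has a dominating set of at most $r$ points, with $r$ written in binary, is NEXPTIME-hard, even on regular instances.*

These are worst-case results about two choices of dominating set: the one returned by Algorithm 1 and a smallest one. We do not claim that every dominating set is EXPTIME-hard to access. By Corollary 2, the bounds cannot extend to all methods of estimating $p$.

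## 5 Hard Instances for Prediction Models

We first encode the computation on $\omega$ as the kernel of a lattice digraph. We then realize that digraph in each predictor class. Implicit constants may depend on $\mathcal L$.

### 5.1 Encoding a Computation on a Board

A *board* is a finite set of cells $(t,i)\in\mathbb Z^2$ with $t+i$ even. There is an arc from one cell to another when the displacement is one of the *moves* $(1,1)$, $(1,-1)$, $(2,0)$. In the coordinates
$$y_1=(t+i)/2,\qquad y_2=(t-i)/2,$$
the moves are the nonzero elements of $\{0,1\}^2$.

**Lemma 1.** *From $\omega$ one can compute in polynomial time a description of a board $\mathcal B\subset\{0\le i<t<2^m-2\}$, with $m=O(n)$, having these properties.*

1. *$\mathcal B$ is a union of $O(1)$ products of two arithmetic progressions with bounded differences, together with some cells contained in a segment of length $O(n)$ on which $t$ is constant.*
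2. *There is a unique cell $o$ with largest $t$-coordinate, and $o\notin\ker\mathcal B$ if and only if $\omega\in\mathcal L$.*

Put $K=2m+n$. Let $G$ be $\mathcal B$ together with $2^K$ *extra vertices*, each having one incoming arc from $o$ and no other arcs. The extra vertices will carry almost all the mixture weight when $\omega\in\mathcal L$.

### 5.2 Construction for Random Forest

We need to represent an exponentially long path using coordinates with three values, so that each point dominates only its successor. We use a variant of the reflected Gray code in which each flip passes through zero.

Let $\nu(l)$ be the exponent of $2$ in $l$. For integers $1\le y,y'<2^m$ and $0\le j<m$, define
$$c_j(y)=\operatorname{sgn}\cos\frac{\pi y}{2^{j+1}},\qquad \eta(y)=\sum_{l=1}^y\big(1+4^{\nu(l)+1}\big),$$
$$\psi(y,y')=\eta(y')-\eta(y)+\sum_{j<m}4^{j+1}c_j(y)\big(c_j(y')-c_j(y)\big).$$

**Lemma 2.** *We have $\psi(y,y)=0$, $\psi(y,y+1)=1$, and $\psi(y,y')\le-2$ in all other cases. The function $\eta$ is linear in the binary digits of $y$, and a circuit of size $O(m)$ computes all the $c_j(y)$.*

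**Variables.** Take the binary digits of $y_1,y_2$, a string $\xi\in\{0,1\}^K$, and a flag $z_*\in\{0,1\}$. Let $o'=o+(2,0)$ in board coordinates. Build a circuit of AND and NOT gates that accepts exactly when

- $z_*=0$, the cell $(y_1,y_2)$ is in $\mathcal B$, and $\xi=0$; or
- $z_*=1$ and the cell is $o'$.

Let it also compute the indicators of $c_j(y_k)=1$ and $c_j(y_k)=-1$ for $k=1,2$. Size $O(n)$ suffices. Indeed, Lemma 1 reduces membership in $\mathcal B$ to a bounded number of additions, comparisons and residues modulo constants, and one lookup in a table of length $O(n)$.

Give each gate a binary variable. An AND gate with inputs $a,a'$ and output $e$ is expressed by $a+a'=2e+e'$, with a new bit $e'$. A NOT gate is expressed by $a+e=1$. Require acceptance. Finally, add $2m$ *clock variables* in $\{-1,0,1\}$, and equate each to the difference of the two indicators for the corresponding $c_j(y_k)$.

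Recode every bit except the flag as $\pm1$, and clear denominators. This gives $O(n)$ equations, each with boundedly many bounded integer coefficients, in $d=O(n)$ variables $z\in D=\prod_iD_i$. Call their solutions *valid*. Valid vectors correspond bijectively to vertices of $G$, with the copies of $o'$ representing the extra vertices.

**One equation.** Choose an integer base exceeding the absolute values of all coefficients and all possible discrepancies in these equations. Multiply the equations by successive powers of the base and add them, obtaining
$$\langle w,z\rangle=W.$$
By considering the lowest nonzero digit, we see that this equation holds exactly for valid $z\in D$, and that every $w_i$ is nonzero. Negate it if necessary to make $w_*>0$. Then replace $z_i$ by $-z_i$ whenever $w_i<0$. This preserves the domains and the products $z_i(z_i'-z_i)$, and now all $w_i\ge1$.

**Split points.** By Lemma 2, there is a vector $\beta$ with $\beta_*=0$ such that $\langle\beta,z\rangle-\eta(y_1)-\eta(y_2)$ is constant on valid vectors. Put $M=2d$. Set $s_i=1$ for the $\pm1$ variables, and $s_i=M2^{j+1}$ for a clock variable of index $j$. Define
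$$Q=M^2\|\beta\|_1+\sum_{i\ne*}s_i^2,\qquad \lambda=\Lambda w+M^2\beta,$$
where $\Lambda=2^{O(n)}$ is an integer satisfying
$$\Lambda\ge 2^{n+3}(Q+nw_*). \tag{2}$$
Let $x^\circ_i=\lambda_i/s_i$ for $i\ne*$, and $x^\circ_*=0$. Put $R=\lceil\|x^\circ\|\rceil$ and $s_*=R/n$. The split points of feature $i$ are
$$\theta_i(\zeta)=\lambda_i/s_i+s_i\zeta,\qquad \zeta\in D_i.$$
Write $\theta(z)=(\theta_i(z_i))_i$ and $V=\{\theta(z):z\text{ valid}\}$.

**Predictor.** Let $\phi_i(x_i)=w_i\zeta$ for the largest $\zeta\in D_i$ with $x_i\ge\theta_i(\zeta)$. If there is none, let $\phi_i(x_i)=-|W|-\|w\|_1-1$. Set
$$g(x)=\sum_i\phi_i(x_i),\qquad\gamma=W.$$
This predictor is in (C1). The final instance is obtained by dividing all split points by $R$.

### 5.3 Construction for Neural Network

**One hidden layer.** Before the last rescaling, choose a rational $\rho=2^{-O(n)}$ with $\rho\|u\|_1\le1$ for all $u\in V$. Replace each stump $I(x_i\ge\theta)$ by the ramp
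$$\rho^{-1}\big[(x_i-\theta+\rho)_+-(x_i-\theta)_+\big].$$
Call the result $\hat g$. Rescaling as before gives the instance in (C2).

**Three inputs.** Write $x=(x_0,\bar x)$ with $\bar x=(x_1,x_2)$. Let $T$ be the $t$-coordinate of $o$, and put
$$\varepsilon=2^{-3K},\qquad \alpha=1-\frac{\varepsilon(T-1/2)}n.$$
In this construction $V=V_1\cup V_2$, where $V_1$ and $V_2$ consist respectively of
$$v(t,i)=\Big(1+\varepsilon^2\Big(\frac{4t}3-\frac{t^2+i^2}2\Big),\ \varepsilon t,\ \varepsilon i\Big),\qquad (t,i)\in\mathcal B,$$
$$b_k=\Big(\alpha-\frac{\varepsilon^2k^2}{2\alpha},\ \frac1n,\ \varepsilon k\Big),\qquad k=0,\dots,2^K-1.$$

To compute squares, set $r_0=s$ and $r_{j+1}=|r_j-2^{K-j-1}|$, and define
$$q(s)=r_K+\sum_{j<K}\big(2^{K-j}r_j-4^{K-j-1}\big).$$
Each summand is $r_j^2-r_{j+1}^2$. For integers $0\le s\le2^K$ we have $r_K\in\{0,1\}$, so $q(s)=s^2$. Also, $q$ is $2^{K+1}$-Lipschitz on $\mathbb R$. Hence
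$$F_1(\bar x)=1+\frac{4\varepsilon x_1}3-\frac{\varepsilon^2}2\big(q(x_1/\varepsilon)+q(x_2/\varepsilon)\big),\qquad F_2(\bar x)=\alpha-\frac{\varepsilon^2q(x_2/\varepsilon)}{2\alpha}$$
are $1$-Lipschitz in the $\ell_1$ norm, and $F_k(\bar v)=v_0$ for $v\in V_k$. Put
$$g(x)=\max_{k=1,2}\Big\{x_0-F_k(\bar x)-2\min_{v\in V_k}\|\bar x-\bar v\|_1\Big\},\qquad\gamma=0. \tag{3}$$

This function has a small network. The distance to an arithmetic progression is preserved when both the argument and the progression are folded about its midpoint. Each fold uses one absolute value and halves the number of terms, rounding up. The $\ell_1$ distance to a product is a sum of distances, and the distance to a union is a minimum. By Lemma 1, (3) is therefore computed by $O(n)$ affine operations and absolute values on an absolutely bounded number of registers. The identities $s=s_+-(-s)_+$ and $|s|=s_++(-s)_+$ turn this computation into a network in (C3) of size $O(n)$.

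## 6 Proof of Theorems

We begin with the connection between Algorithm 1 and kernels.

**Lemma 3.** *(a) Algorithm 1 has a run in which all minima are attained if and only if the instance is regular. In that case the independent dominating set is unique, equals $\ker U$, and is returned by every run.*

*(b) Suppose $V\subset S$ is finite and*
$$\text{for each }x\in S\text{ there is }v\in V\text{ with }\langle u,x-v\rangle\ge0\text{ for all }u\in V. \tag{4}$$
*Then the instance is regular and $A=\ker V$.*

*Proof.* (a) Suppose a selected point $a$ lies in a piece $C$. The earlier cuts are strict inequalities, so $a$ locally minimizes the norm on $C$. Convexity gives $a\in U$ and $C\subset H(a)$. Thus each iteration removes a new piece, and a run with attained minima terminates. The cuts exclude arcs from earlier to later points. Since the selected norms are nondecreasing, (1) excludes arcs in the other direction. The output is an independent dominating set contained in $U$, so it equals $\ker U$.

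Conversely, let $A$ be any independent dominating set, and suppose a run has so far selected $A'\subset A$. The points of $A\setminus A'$ remain feasible. Every other feasible $x$ lies in $H(a)$ for some $a\in A\setminus A'$, so $\|x\|>\|a\|$. The run therefore selects only points of $A$, and stops exactly when it has selected them all.

(b) Given $x\in S$, take $v$ as in (4). Some $a\in\ker V$, possibly $v$ itself, satisfies $v\in H(a)$. Then $\langle a,x\rangle\ge\langle a,v\rangle\ge\|a\|^2$. So the half-spaces of $\ker V$ cover $S$. The kernel has no internal arcs, which also makes this cover minimal. ∎

**Proof of Lemma 1.** *Step 1: a periodic circuit.* A *trellis* has a gate at each $(\tau,j)$ with $\tau+j$ even. Each gate computes the AND or the NAND of a specified subset of its parents $(\tau-1,j\pm1)$.

Regard a row as carrying an ordered list of signals, separated by unused gates. One-parent AND gates move and duplicate signals, and a two-parent gate combines adjacent signals. From $a,a'$, three successive rows can compute
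$$\big(a,\ e=\mathrm{NAND}(a,a'),\ a'\big),\qquad \big(\mathrm{NAND}(a,e),\ \mathrm{NAND}(e,a')\big),\qquad a\oplus a'.$$
Duplication and XOR then exchange two signals through $(a,a')\mapsto(a,a\oplus a',a')\mapsto(a',a)$. Consequently, any fixed Boolean map can be applied to consecutive signals within a bounded rectangle.

Take a single-tape machine deciding $\mathcal L$ in $2^{O(n)}$ steps, which ends at tape position $0$ and remains there. Encode the contents of each position, including the state if the head is there, by a bounded number of bits. Encode a blank by zeros, and reserve one bit for acceptance. Assign each position a sufficiently wide strip of constant even width. One machine step has three stages:

1. Make three copies of the code in each strip.
2. Exchange the two adjacent copies across each strip boundary.
3. Apply the transition rule to the three codes now in the strip, and return the result to the original columns.

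This takes a fixed even number of rows. We obtain a doubly periodic trellis that simulates the machine from the bits in row $0$.

*Step 2: gates as cells.* Replace gate $(\tau,j)$ by cells at the following offsets from $(10\tau,2j)$:

- For AND, use $(0,0),(2,0),(4,0),(6,0),(8,0)$.
- For NAND, use $(0,0),(2,0),(3,1),(5,1),(6,0),(8,0)$.
- For each parent $(\tau-1,j\pm1)$ that the gate uses, add $(-1,\pm1)$.

The cell $(8,0)$ is the gate's output. Within a gate, the only arcs run from $(-1,\pm1)$ to $(0,0)$ and between consecutive cells in the list. Different gates in one row have no arcs between them, since their $i$-coordinates differ by at least $2$. Between rows, the only arcs run from a parent's output, at offset $(-2,\pm2)$, to $(-1,\pm1)$.

Interpret kernel membership as the value $1$. The cells $(-1,\pm1)$ negate the parents' outputs, so $(0,0)$ carries the AND of those outputs. Four further arcs preserve this value, and five negate it. Thus the cells simulate the gate. In row $0$, include only the output cells of bits equal to $1$; an absent output acts as $0$. These cells lie in a segment of length $O(n)$.

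*Step 3: truncation.* Keep $2^{O(n)}$ whole periods in each direction, enough to finish the computation and to include all ancestors of the final acceptance bit. Each cell of a fundamental period contributes a product of two arithmetic progressions. Add a cell $o$ at displacement $(2,0)$ from the output carrying the acceptance bit in the last row. It is the unique top cell and negates that bit. A translation by even integers puts the board in the stated range. ∎

**Proof of Lemma 2.** Viewed as a function of a real variable, $c_j$ vanishes exactly at the odd multiples of $2^j$. It changes sign there and is constant between these zeros. Every term $c_j(y)(c_j(y')-c_j(y))$ is nonpositive.

Clearly $\psi(y,y)=0$. For $y'<y$ we get $\psi\le\eta(y')-\eta(y)\le-5$. For $y'=y+1$, only $j=\nu(y+1)$ contributes to the sum. Its contribution is $-4^{j+1}$, giving $\psi=1$.

Now let $y'\ge y+2$. Choose $y^*$ strictly between $y$ and $y'$ with $k=\nu(y^*)$ largest. Then
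$$[y,y']\subset[y^*-2^k,\ y^*+2^k].$$
On this interval the only zero of $c_k$ is $y^*$, so term $k$ contributes $-2\cdot4^{k+1}$. If $j=\nu(y')>k$, then $c_j(y')=0\ne c_j(y)$, and term $j$ cancels the summand $4^{\nu(y')+1}$ in $\eta(y')-\eta(y)$. For each $j<k$, the larger interval contains $2^{k-j}$ integers with valuation $j$. Therefore
$$\psi(y,y')\le2^{k+1}+4^{k+1}+\sum_{j<k}2^{k-j}4^{j+1}-2\cdot4^{k+1}=-2^{k+1}\le-2.$$

Finally, write $y=\sum_je_j2^j$ in binary. Since $\nu(2^j+l)=\nu(l)$ for $0<l<2^j$, we have $\eta(y)=\sum_je_j\eta(2^j)$. Also, $c_j(y)$ is zero if $e_j$ is the lowest nonzero digit, and equals $(-1)^{e_j+e_{j+1}}$ otherwise. This gives a circuit of linear size. ∎

**Proof of Theorem 1.** In each class we verify that $V$ induces the digraph $G$, that (4) holds, and that the points have the required locations. Arcs and (4) are invariant under a common rescaling.

*Class (C1).* For any $z,z',z''\in D$,
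$$\langle\theta(z),\theta(z')-\theta(z'')\rangle=\langle\lambda,z'-z''\rangle+\sum_is_i^2z_i(z_i'-z_i''). \tag{5}$$
For distinct valid $z,z'$, this gives
$$\kappa(\theta(z),\theta(z'))=M^2\big[\psi(y_1,y_1')+\psi(y_2,y_2')\big]-2\delta-s_*^2z_*(1-z_*'),$$
where $\delta\in[1,d]$ counts the differing $\pm1$ variables. By Lemma 2, the bracket is at least $1$ for a move and at most $0$ otherwise. No move starts at $o'$, so the last term vanishes for a move. Since $M^2>2d$, the arcs are exactly the moves. The only move into $o'$ starts at $o$, so $V$ induces $G$.

By (2), $\lambda_i\ge\Lambda-Q\ge\max(Q,\Lambda/2)$. All split points are therefore nonnegative. Clearly $V\subset S$. Given $x\in S$, no coordinate lies below its lowest split point, since otherwise $g(x)<W$. Rounding down gives $z'\in D$ with $x\ge\theta(z')$ coordinatewise and $\langle w,z'\rangle\ge W$.

If equality holds, $v=\theta(z')$ satisfies (4). Otherwise $\langle w,z'\rangle\ge W+1$. Take any valid $z''$ with $z''_*=0$. The flag term in (5) is then nonnegative, so
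$$\langle u,\theta(z')-\theta(z'')\rangle\ge\Lambda-2Q\ge1\qquad(u\in V). \tag{6}$$
Thus $v=\theta(z'')$ satisfies (4).

Let $e_*$ be the unit vector of the flag coordinate. Since $R\ge\Lambda/2$, every $z\in D$ satisfies
$$\Big\|\frac{\theta(z)}R-\frac{x^\circ}R-\frac{z_*}ne_*\Big\|\le\frac{\sqrt Q}R+\frac{n\Lambda w_*}{R^2}\le\frac{2\sqrt Q+4nw_*}\Lambda\le2^{-n-1}. \tag{7}$$
Here $x^\circ\perp e_*$ and $1-2/\Lambda\le\|x^\circ\|/R\le1$. The set $S$ is closed and increasing, so it is the closure of its interior.

*Class (C2).* We have $g(x)\le\hat g(x)\le g(x+\rho\mathbf 1)$, with each inequality holding stump by stump. In particular, $V$ remains in the rare-event set. Suppose $\hat g(x)\ge W$, and round $x+\rho\mathbf 1$ down to $\theta(z')$.

If $\langle w,z'\rangle=W$, each ramp at $x$ must equal its stump at $x+\rho\mathbf 1$, because all weights are positive. Hence $x\ge\theta(z')$, and (4) follows as before. Otherwise use $x\ge\theta(z')-\rho\mathbf 1$, inequality (6), and $\rho\|u\|_1\le1$. The other properties are unchanged.

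*Class (C3).* Take two cells with displacement $(\Delta_1,\Delta_2)$ in the $y$-coordinates. Expanding the inner product of their points gives
$$\kappa(v,v')=\varepsilon^2\sum_{k=1}^2\Big(\frac43\Delta_k-\Delta_k^2\Big)+O(\varepsilon^42^{4m}).$$
A summand is $0$ at $0$, is $1/3$ at $1$, and is at most $-4/3$ at every other integer. The sum is thus at least $1/3$ for a move and at most $-1$ for any other nonzero displacement. For large $n$, it follows that $V_1$ induces $\mathcal B$.

Next,
$$\kappa(v(t,i),b_k)=\frac\varepsilon n\Big(t-T+\frac12\Big)+O(\varepsilon^24^K).$$
As $\varepsilon4^K=2^{-K}=o(1/n)$, this is positive for $o$ and negative for every other cell. Moreover,
$$\|b_k\|^2=\alpha^2+n^{-2}+\frac{\varepsilon^4k^4}{4\alpha^2}.$$
These squared norms differ by less than $\varepsilon^2$, while distinct $b_k$ are at distance at least $\varepsilon$. By (1), there are no arcs within $V_2$. The squared norms also exceed those in $V_1$, which are $1+O(\varepsilon^24^m)$. Hence no arc runs from $V_2$ to $V_1$, and $V$ induces $G$.

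Formula (3) gives $V\subset S$. If $x\in S$, choose a maximizing $k$ in (3) and a minimizing $v\in V_k$. The Lipschitz bound gives
$$x_0-v_0\ge\|\bar x-\bar v\|_1\ge\|\bar x-\bar v\|.$$
Every $u\in V$ satisfies $u_0\ge\|\bar u\|$, so Cauchy–Schwarz proves (4). The sets $V_1$ and $V_2$ lie within $O(4^{-K})$ of $(1,0,0)$ and $(1,1/n,0)$, respectively. Finally, $S$ is the epigraph of a continuous function, so it is the closure of its interior.

*Conclusion.* In all three cases, Lemma 3 shows that the instance is regular and identifies $A$ with $\ker G$. The board and the extra vertices form clusters of radius at most $2^{-n-1}$. Their centers are $1/n$ apart and have norms $1+O(n^{-2})$.

Let $b$ represent any extra vertex. By Lemma 1, $\ker G$ contains all extra vertices if $\omega\in\mathcal L$, and none otherwise. Since $|\mathcal B|\le4^m=2^{-n}2^K$, properties 1–3 follow. All coefficients have $O(n)$ bits and are computable in polynomial time. ∎

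**Proof of Corollary 1.** (a) List $U$, sort it by norm, and compute its kernel. This takes time $4^N\mathrm{poly}$. Theorem 1 and padding give EXPTIME-hardness.

By the deterministic time hierarchy theorem, there is a language in $\mathrm{DTIME}(4^n)\setminus\mathrm{DTIME}(2^n)$. Its instances from Theorem 1 have $N\le Cn$ for some constant $C$. An algorithm with running time $2^{cN}\mathrm{poly}$ and $c<1/C$ would contradict the choice of language.

(b) Use the same instances with $\sigma=n^{-2}$. We have
$$L(b)e^{\|b\|^2/(2\sigma^2)}=\Big(\frac1{|A|}\sum_{a\in A}e^{-\|a-b\|^2/(2\sigma^2)}\Big)^{-1}.$$
For large $n$, this is at most $2$ if $\omega\in\mathcal L$, and at least $e^{n^2/8}$ otherwise. An approximation within $2^N=2^{O(n)}$ distinguishes the cases.

(c) Again take $\sigma=n^{-2}$. By Markov's inequality, a sample is farther than $1/(8n)$ from its component mean with probability at most $64n^2\sigma^2d=O(1/n)$. The test $\|\tilde X-b\|\le1/(4n)$ therefore decides whether $\omega\in\mathcal L$ with error $o(1)$, also after rounding to $n$ binary digits. An approximate sampler increases the error by at most $1/3$. Repetition and padding give the first conclusion. The second follows because randomized polynomial time with a PSPACE oracle is contained in PSPACE. ∎

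**Proof of Corollary 2.** We use the following result of Li and Shi [15, Theorem 1.1 and Section 2.3]. Let $Y_1,\dots,Y_d$ be independent nonnegative integer variables whose interval probabilities are available to any requested precision. Suppose $\pi_0=\prod_i\mathbb P(Y_i=0)>0$. For a positive integer $C$, one can approximate $\mathbb P(\sum_iY_i\le C)$ within a factor $1\pm\epsilon$ in deterministic time polynomial in $d$, $1/\epsilon$, $\log C$ and $\log(1/\pi_0)$.

For our stump instances with $\sigma=n^{-2}$, take $Y_i=w_i-\phi_i(RX_i)$ and $C=\|w\|_1-W$. By (7), the rescaled split points lie in $[0,2]$. Thus $\log(1/\pi_0)=O(d/\sigma^2)=O(n^5)$, and the required Gaussian interval probabilities are computable in polynomial time. Also $\log C=O(n)$, which proves the claim. ∎

**Proof of Theorem 2.** We first note a planar fact. Suppose $v\in H(a)$, and let $a'\ne0$ lie in the closed acute angle between $a$ and $v$. Then
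$$a'\notin H(a)\quad\Longrightarrow\quad v\in H(a'). \tag{8}$$
Indeed, with $\varphi=\angle(a,a')$ and $\varphi'=\angle(a',v)$,
$$\|a'\|\cos\varphi<\|a\|\le\|v\|\cos(\varphi+\varphi')\le\|v\|\cos\varphi\cos\varphi'.$$

Call a nonempty set $B\subset U$ with distinct polar angles *consistent* if every pair $a,a'$ of counterclockwise consecutive points satisfies two conditions:

- There is no arc between $a$ and $a'$.
- Every point of $U$ in the closed sector from $a$ to $a'$ lies in $H(a)\cup H(a')$.

For a singleton, the sector is the whole plane.

The set $A$ is consistent. Independence gives distinct angles and the first condition. A point $u$ in the sector lies in $H(a'')$ for some $a''\in A$. If $a''$ is not an endpoint, the acute angle between $a''$ and $u$ contains an endpoint, and (8) applies.

Conversely, the half-spaces of a consistent set $B$ cover $U$. Suppose $B$ has an arc $a\to v$, and choose one with the fewest points of $B$ strictly inside its acute angle. There is at least one such point, by the first condition. Let $a'$ be the one next to $a$. Then $a'\notin H(a)$, so (8) gives $a'\to v$, contradicting minimality. Hence $B=\ker U=A$.

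A nondeterministic machine can guess $B$ in angular order while storing only its first point and the latest two. It checks each sector by enumerating $U$, and records whether $b$ occurs. This uses polynomial space, and Savitch's theorem completes the proof. ∎

For Theorem 3 we use a simpler embedding, suited to digraphs of polynomial depth.

**Lemma 4.** *Let a Boolean circuit describe a nonempty family of pairs $(\ell,J)$, where $\ell\in\{0,\dots,n\}$ and $J$ is a set given by its indicator vector. Suppose sets at the same level $\ell$ have equal cardinality. In time polynomial in $n$ and the circuit size, one can construct a regular instance of the type in Theorem 3 with*
$$S=\bigcup_{v\in V}\big(v+[0,1)^d\big),\qquad V\subset\mathbb R_+^d,\qquad A=\ker V.$$
*The cubes correspond bijectively to the pairs. If $a,x$ lie in the cubes of distinct pairs $(\ell,J),(\ell',J')$, then $a\to x$ if and only if $\ell'=\ell+1$ and $J\subset J'$.*

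*Proof.* Let $e$ list the binary digits of $\ell$ and all gate values on input $(\ell,J)$. Assign the corner
$$v=M\big(M^2+3\ell-2\ell^2,\ 2M\ell,\ 2M\mathbf 1_J,\ e\big),$$
where now $M=C(n^2+d)$ for a large absolute integer $C$. With $\Delta=\ell'-\ell$, expansion gives
$$\kappa(a,x)=M^4\big(3\Delta-2\Delta^2-4|J\setminus J'|\big)+O(M^3+M^2n^4).$$
The error includes movement within the cubes. The bracket equals $1$ if $\Delta=1$ and $J\subset J'$. It is at most $-2$ for all other distinct pairs; equal cardinality handles $\Delta=0$. For large $C$, the bracket determines the sign.

Membership in $S$ is a conjunction of conditions on at most three features each. Each feature must lie in an admissible unit interval, the representations of $\ell$ must agree, every gate must be correct, and the circuit must accept. Each condition is tested by a polynomial-size tree with leaves in $\{0,1\}$. Average these trees and set $\gamma=1$. The split points are integers of magnitude $O(M^3)$. Since $V\subset\mathbb R_+^d$, condition (4) holds. ∎

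**Proof of Theorem 3.** (a) Points of $U$ are integer vectors of polynomially bounded norm. By (1), directed paths in $U$ have polynomial length. The recursive definition of $\ker U$ can therefore be evaluated in polynomial space.

For hardness, take a quantified Boolean formula $\exists y_1\forall y_2\cdots\exists y_n\,\Phi(y)$ with $n$ odd. Deciding its truth is PSPACE-complete. At level $\ell$, place the assignments to the first $n-\ell$ variables, each represented by the $n+\ell$ literals it does not falsify. At level $0$, keep only satisfying assignments.

In Lemma 4, the arcs then run from each assignment to the one obtained by forgetting its last variable. By induction, an assignment at an odd level is in the kernel exactly when its remaining quantified formula is false. At an even level, it is in the kernel exactly when that formula is true. So the empty assignment gives a point of $A$ exactly when the original formula is false.

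(b) Satisfiability of a 3-CNF formula whose clauses are specified by a circuit is NEXPTIME-complete [16, Chapter 20; 17]. If there are $k$ clauses, form the usual graph $\Gamma$ on the $3k$ literal occurrences. Two occurrences are adjacent if they share a clause or are complementary. Its vertex cover number satisfies $\operatorname{vc}(\Gamma)\le2k$ exactly when the formula is satisfiable.

We apply a padded form of double subdivision [18]. Keep the original vertices, discard their edges, and add a vertex $ij$ for each ordered pair $i\ne j$. Always join $ij$ to $ji$, and join $ij$ to $i$ when $i,j$ are adjacent in $\Gamma$. The resulting graph satisfies
$$\operatorname{vc}(\Gamma')=\operatorname{vc}(\Gamma)+\binom{3k}2.$$
Indeed, a cover needs one of $ij,ji$ for each pair. It needs both only when $i,j$ are adjacent and neither is in the cover, and then $ij$ can be replaced by $i$.

The graph $\Gamma'$ has three independent parts: the original vertices, the vertices $ij$ with $i<j$, and those with $i>j$. Give its vertices binary names of a common length. Represent each vertex by the set of triples (part, digit position, digit value). Place the empty set at level $0$ and these vertex sets at level $1$. At level $2$, place the union of the two endpoint sets of each edge. Endpoints lie in different parts, so a vertex set is contained in an edge set exactly when the vertex is an endpoint. This family has a polynomial-size circuit, and Lemma 4 applies.

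Consider a choice of nodes such that every node is chosen or has a chosen in-neighbor. The level-$0$ node must be chosen, and it covers level $1$. A chosen edge can be replaced by one of its endpoints. The smallest such choice therefore has size $1+\operatorname{vc}(\Gamma')$.

This is also the smallest size of a dominating set of $S$. In one direction, the half-space of a chosen corner contains its own cube and the cubes of its out-neighbors. In the other, Lemma 4 shows that the cubes meeting any dominating set give a choice of nodes with the required property. Thus the formula is satisfiable if and only if $S$ has a dominating set of at most $1+2k+\binom{3k}2$ points. ∎

## References

[1] M. Arief, Z. Huang, G. K. S. Kumar, Y. Bai, S. He, W. Ding, H. Lam and D. Zhao. Deep probabilistic accelerated evaluation: A robust certifiable rare-event simulation methodology for black-box safety-critical systems. arXiv:2006.15722.

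[2] M. Arief, Y. Bai, W. Ding, S. He, Z. Huang, H. Lam and D. Zhao. Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.

[3] Y. Bai, A. B. Dieker and H. Lam. Curse of dimensionality in rare-event simulation. *Winter Simulation Conference*, 2023.

[4] Y. Bai, Z. Huang, H. Lam and D. Zhao. Rare-event simulation for neural network and random forest predictors. arXiv:2010.04890.

[5] Y. Bai, Z. Huang, H. Lam and D. Zhao. Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

[6] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control* 64, 1985.

[7] A. B. Dieker and M. Mandjes. On asymptotically efficient simulation of large deviation probabilities. *Advances in Applied Probability* 37, 2005.

[8] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

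[9] P. W. Goldberg, C. H. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *FOCS*, 2011.

[10] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.

[11] A. Kantchelian, J. D. Tygar and A. D. Joseph. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.

[12] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[13] G. Katz, C. Barrett, D. Dill, K. Julian and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[14] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.

[15] J. Li and T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. arXiv:1303.6071.

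[16] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[17] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.

[18] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15, 1974.

[19] J. S. Sadowsky and J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Transactions on Information Theory* 36, 1990.

[20] Y. Song and G. Fellouris. Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596.

[21] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*. Princeton University Press, 1944.

[22] Y. Wang, H. Zhang, H. Chen, D. Boning and C.-J. Hsieh. On $\ell_p$-norm robustness of ensemble decision stumps and trees. *ICML*, 2020.

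[23] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
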